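# The quenched chiral Lagrangian beyond the zero mode: exact results for a vortex-free lattice action

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quenched chiral Lagrangian with all momentum modes and both singlet couplings $m_0$ and $\alpha$. It is regularized on a four-dimensional periodic lattice by a heat kernel action without vortices. The lattice spacing, the decay constant $F>0$ and $\alpha>-3$ are arbitrary and fixed. For $\delta=m_0^2/48\pi^2F^2<1$ we determine the microscopic limit of the valence quark mass dependence of the chiral condensate in every topological sector. For $m_0=0$ it is given by chiral Random Matrix Theory (chRMT). For $0<\delta<1$ it is the chRMT result averaged over a random scale built from Gaussian multiplicative chaos, and no choice of the condensate reduces it to chRMT. For $\delta<1/2$, zero topological charge and small mass $m$, we prove that the condensate in the thermodynamic limit lies between constant multiples of $m^{-\delta/(1+\delta)}$. The proofs use an exact representation of the superintegral by a random minimum cost flow.

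*Keywords:* QCD Dirac operator; Chiral random matrix theory; Quenched chiral logarithms; Spanning trees; Multiplicative chaos

## 1. Introduction

The small eigenvalues of the QCD Dirac operator determine the chiral condensate [1]. On the scale of their spacing they are expected to follow chRMT [2]. In the quenched theory with topological charge $\nu\ge0$, chRMT gives the microscopic spectral density and the rescaled condensate

$$\rho_\nu(u)=\frac u2\left[J_\nu^2(u)-J_{\nu+1}(u)J_{\nu-1}(u)\right],$$

$$\hat\Sigma_\nu(\mu)=\frac\nu\mu+\int_0^\infty\frac{2\mu\rho_\nu(u)\,du}{u^2+\mu^2}=\frac\nu\mu+\mu\left[I_\nu K_\nu+I_{\nu+1}K_{\nu-1}\right](\mu).\tag{1}$$

The latter is the derivative at $\mu_f=\mu$ of

$$\hat Z_\nu(\mu_f|\mu)=\mu_fI_{\nu+1}(\mu_f)K_\nu(\mu)+\mu I_\nu(\mu_f)K_{\nu+1}(\mu).\tag{2}$$

Osborn, Toublan and Verbaarschot [3] derived (1) for $\nu=0$, and the density with sea quarks, from the supersymmetric Lagrangian of Bernard and Golterman [4]. Their calculation was extended to all $\nu$ and to the two-point function [5]. Basile and Akemann [6] then established the equivalence with chRMT for all spectral correlators. These results concern the integral over constant fields. The other modes are discarded on the basis of power counting [7].

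In four dimensions the nonzero modes have, to our knowledge, been treated only in perturbation theory. With sea quarks they produce deviations from chRMT that vanish at large volume [8]. In the quenched theory Damgaard [9] found that the first correction rescales the condensate by an amount growing like $\log L$, where $L$ is the size of the box. The expansion therefore says nothing about the limit $L\to\infty$. In infinite volume the corresponding logarithm appears in the spectral density [3], and Sharpe's summation of leading logarithms predicts a power law [10].

In this paper we keep all modes of the quenched theory and take the limit rigorously, without assuming weak coupling. Theorem 1 shows that the zero mode result is exact for $m_0=0$ and finds what replaces it for $0<\delta<1$. Theorem 2 proves Sharpe's exponent for $\delta<1/2$ and $\nu=0$. Both theorems refer to the vortex-free lattice action of section 2. Sea quarks are not included.

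Several ingredients have precedents. The special simplicity of the $Gl(1|1)$ sigma model was used in [11], and its heat kernel was studied in [12]. Spanning trees enter the hyperbolic sigma model through coordinates similar to ours [13]. Reading a superintegral as a ground state problem goes back to Parisi and Sourlas [14]. The tiling of the Jacobian of a graph by spanning trees, used in section 4, is from [15]; related trees occur in the assignment problem [16]. Appendix B is modelled on the decomposition of sandpile avalanches into waves [17]. In two dimensions, exponentials of long-range fields are familiar from random Dirac operators, and chRMT fails numerically in the quenched Schwinger model [18].

We define the model and state the results in section 2. The flow representation is derived in section 3. The massless theory is analyzed in section 4 and the singlet field in section 5. The theorems are proved in sections 6 and 7, and section 8 contains our conclusions. Two estimates on spanning trees are proved in the appendices.

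## 2. Quenched Chiral Lagrangian on the Lattice

The Lagrangian of [3, 4] for one valence quark and its ghost is

$$\mathcal L=\frac{F^2}4{\rm Str}\,\partial_\mu U\partial_\mu U^{-1}-\frac{\Sigma_0}2{\rm Str}\,\mathcal M(U+U^{-1})+\frac{m_0^2}6\Phi_0^2+\frac\alpha6(\partial_\mu\Phi_0)^2,$$

where $\Sigma_0>0$, $U=e^{i\sqrt2\Phi/F}$, $\Phi_0={\rm Str}\,\Phi$ and $\mathcal M={\rm diag}(m_f,m)$. We use lattice units and put

$$\beta=\frac{F^2}2,\qquad\sigma^2=\beta\Big(1+\frac\alpha3\Big),\qquad\chi=\frac{F^2m_0^2}6,\qquad\delta=\frac{\chi}{32\pi^2\beta^2},\qquad\lambda=\frac{m\Sigma_0}2.$$

Let $\Lambda=(\mathbb Z/L\mathbb Z)^4$ and $V=L^4$. The edges $e\in E$ are oriented from $e^-$ to $e^+$. We write $\nabla h_e=h(e^+)-h(e^-)$ and $\Delta=\nabla^T\nabla$. The field and its invariant measure are

$$U=\begin{pmatrix}1&\psi\\0&1\end{pmatrix}\begin{pmatrix}e^{i\theta}&0\\0&e^s\end{pmatrix}\begin{pmatrix}1&0\\\bar\psi&1\end{pmatrix},\qquad dU=\frac{d\theta}{2\pi}\,ds\,e^\zeta\,d\bar\psi\,d\psi .$$

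Here $\zeta=i\theta-s={\rm Str}\log U$ and $\int d\bar\psi\,d\psi\,\psi\bar\psi=1$. The variable $s$ is noncompact, as in [3]. We integrate $\theta$ over $\mathbb R^\Lambda$ modulo a common shift by $2\pi$. Thus $\Phi$ is single valued, and there are no vortices or windings.

For the kinetic terms we take the heat kernel weight on the covering group. With $\omega=\nabla\zeta_e$ it reads

$$\begin{aligned}\mathcal K_e&=\frac{\sinh(\omega/2)}{\omega/2}\exp\Big[\frac{F^2}4{\rm Str}\log^2(U_{e^+}U_{e^-}^{-1})+\frac{\alpha F^2}{12}\omega^2\Big]\\&=e^{\sigma^2\omega^2/2+\beta\omega\nabla s_e}\Big[\frac{\sinh(\omega/2)}{\omega/2}+\beta e^{-(\zeta_{e^+}+\zeta_{e^-})/2}\nabla\psi_e\nabla\bar\psi_e\Big].\end{aligned}\tag{3}$$

The second line follows because the logarithm has eigenvalues $i\nabla\theta_e$ and $\nabla s_e$, both shifted by $\nabla\psi_e\nabla\bar\psi_e/(e^{\zeta_{e^+}}-e^{\zeta_{e^-}})$.

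The singlet mass term $e^{\chi\zeta^2/2}$ is used in the periodic form $\sum_{k\in\mathbb Z}p(k)e^{k\zeta}$. Here $p(k)\propto e^{-k^2/2\chi_0}$, with $\chi_0$ chosen so that the variance is the topological susceptibility $\chi$. In the sector $\nu$ the charges $k_x$ are thus independent with law $p$, conditioned on $\sum_xk_x=\nu$. For $\chi=0$ we let $k$ consist of $\nu$ unit charges at independent uniform sites. The partition function and the condensate are

$$Z_\nu(m_f|m)=\mathbb E_k\int\prod_xdU_x\,e^{k_x\zeta_x+\frac{\Sigma_0}2{\rm Str}\,\mathcal M(U_x+U_x^{-1})}\prod_e\mathcal K_e,\qquad\Sigma(m)=\frac1V\frac{\partial Z_\nu}{\partial m_f}\Big|_{m_f=m}.\tag{4}$$

The integral converges absolutely for $m>0$ and $\alpha>-3$. For a single site it equals $\hat Z_\nu(m_f\Sigma_0|m\Sigma_0)$.

To describe the limit, let $\Xi$ be the centered Gaussian field on the unit four-torus with covariance

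$$\mathcal C(v)=\frac{2\delta}{\pi^2}\sum_{n\in\mathbb Z^4\setminus0}\frac{e^{2\pi in\cdot v}}{|n|^4}=-4\delta\log|v|+O(1).$$

Let $\Xi_J$ be its projection on the modes $|n|_\infty\le J$, and define

$$M_\pm=\lim_{J\to\infty}\int d^4v\,e^{\pm\Xi_J(v)-\frac12\mathbb E\Xi_J(v)^2},\qquad R=\sqrt{M_+M_-}.\tag{5}$$

The $M_\pm$ are total masses of Gaussian multiplicative chaos [19]. For $\delta=0$ we have $R=1$.

**Theorem 1.** *Consider the model (4) with $F>0$, $\alpha>-3$ and $0\le\delta<1$. There are numbers $\Sigma_L\asymp L^{2\delta}$, given in (15) and convergent if $\delta=0$, with the following property. Fix $\nu\ge0$, $\mu>0$ and $|z|\le1$, and put $m=\mu/V\Sigma_L$. Then*

$$\lim_{L\to\infty}Z_\nu(zm|m)=\mathbb E\,\hat Z_\nu(zR\mu|R\mu),\qquad\lim_{L\to\infty}\frac{\Sigma(m)}{\Sigma_L}=\mathbb E\big[R\,\hat\Sigma_\nu(R\mu)\big].\tag{6}$$

*For $\delta=0$ these are the chRMT results. For $\delta>0$ the limiting condensate is not of the form $R_0\hat\Sigma_\nu(R_0\mu)$ for any constant $R_0>0$.*

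By (1), the discontinuity of the limiting condensate gives the microscopic spectral density

$$\rho_S(u)=\mathbb E\big[R\,\rho_\nu(Ru)\big].\tag{7}$$

It depends on the couplings only through $\delta$. Here the discontinuity is taken after the limit; we make no claim about it at finite $L$.

**Theorem 2.** *Consider the model (4) with $F>0$, $\alpha>-3$, $0\le\delta<1/2$ and $\nu=0$. There is a constant $C$ such that, for all sufficiently small $m>0$,*

$$C^{-1}m^{-\delta/(1+\delta)}\le\liminf_{L\to\infty}\Sigma(m)\le\limsup_{L\to\infty}\Sigma(m)\le Cm^{-\delta/(1+\delta)}.$$

Constants may depend on the couplings and on $\nu$. The symbol $\asymp$ means that the ratio is bounded above and below by positive constants. We write $1_x$ for the unit charge at $x$ and $\langle x\rangle=1+|x|$. A function is called neutral if its sum is zero.

Let $G$ invert $\Delta$ on neutral functions and annihilate constants, and put $G_x=G(\cdot-x)$. We use the standard estimates

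$$G(x)=G_\infty(x)+O(L^{-2}),\qquad0<G_\infty(x)=\frac1{4\pi^2|x|^2}+O(|x|^{-4}),\tag{8}$$

where $G_\infty$ is the Green function of $\mathbb Z^4$ [20]. The first follows by splitting the time integral of the heat kernel at $L^2$. They imply $(G*G)(x)=(8\pi^2)^{-1}\log(L/\langle x\rangle)+O(1)$.

## 3. The Partition Function as a Flow Problem

Let $P$ be the orthogonal projection of $\mathbb R^E$ on $\ker\nabla^T$. Put $\mathbb L=\mathbb Z^E\cap\ker\nabla^T$ and $\mathbb J=\ker\nabla^T/\mathbb L$. In addition to $k$ we introduce the following independent random objects:

- a uniform point $\eta\in\mathbb J$;
- a neutral centered Gaussian vector $\xi$ with covariance $\sigma^2\Delta$;
- at each site two Poisson processes, of *sources* and of *sinks*, whose costs $c\in\mathbb R$ have intensity $\lambda e^cdc$.

Put $X=\eta+\nabla G\xi$. For neutral integer $q$ define

$$W(q)=\min\big\{|n-X|^2/2\beta:\ n\in\mathbb Z^E,\ \nabla^Tn=-q\big\}.$$

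For a finite set $S$ of Poisson points, let $q_S(x)$ be the number of its sources minus the number of its sinks at $x$. We call $S$ admissible if $\sum q_S=-\nu$, and then set

$$H(S)=W(k+q_S)+\sum_Sc.$$

Only finitely many costs lie below any level, so $H$ has a minimizer $S_*$. If $\eta$ is represented in a fundamental domain, $X$ and any finite collection of ordered costs have a joint density. Hence $S_*$ and its flow $n$ are almost surely unique. Let $N=|S_*|$.

**Proposition 3.** *On $\Lambda$, and also on a single site,*

$$Z_\nu(zm|m)=\mathbb E\,z^N,\qquad mV\Sigma(m)=\mathbb EN.$$

*Proof.* We first evaluate (4). The mass term at a site is

$$e^{2\lambda z\cos\theta-2\lambda\cosh s}\big[1+\lambda(ze^s+e^{-i\theta})\psi\bar\psi\big].$$

The Grassmann integral is the determinant of a weighted Laplacian plus a diagonal matrix. By the matrix-forest theorem [21], it is a sum over spanning forests $f$ with one root in each component. We absorb the factor $e^{\zeta_x}$ of the measure in the edge from $x$ to its parent or, if $x$ is a root, in the root weight. Apart from the Gaussian factor in (3), the weights are then as follows.

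- An edge of $f$ carries $\beta e^{w_e\omega}$, with $w_e=\pm\frac12$ if its child endpoint is $e^\pm$.
- Any other edge carries $\int_{-1/2}^{1/2}e^{w_e\omega}dw_e$.
- A root carries $\lambda ze^{i\theta}+\lambda e^{-s}$.

Thus $w$ is integrated over a face $C_f$ of the cube $[-\frac12,\frac12]^E$.

With $\pi_t(j)=e^{-t}t^j/j!$ we expand

$$e^{2\lambda z\cos\theta-2\lambda\cosh s}=\sum_{N^\pm\ge0}z^{N^++N^-}\pi_{\lambda e^s}(N^+)\,\pi_{\lambda e^{-s}}(N^-)\,e^{q\zeta},\qquad q=N^+-N^-.$$

In this sum a factor $\lambda ze^{i\theta}$ can be replaced by $N^+$. The remaining dependence on $\theta$ is

$$\exp\Big[\tfrac12\sigma^2(\zeta,\Delta\zeta)+\big(\zeta,\nabla^T(\beta\nabla s+w)+k+q\big)\Big].$$

The constant mode imposes $\sum q=-\nu$. After a shift of contour, the other modes give the density $\mathcal G$ of $(\xi_x)_{x\ne0}$. The result is

$$\begin{aligned}Z_\nu=\mathbb E_k\sum_{f}\sum_{N^\pm:\,\sum q=-\nu}&z^{\sum(N^++N^-)}\beta^{|f|}\int_{C_f}dw\int ds\;\mathcal G\big(\nabla^T(\beta\nabla s+w)+k+q\big)\\&\times\prod_x\pi_{\lambda e^{s_x}}(N_x^+)\pi_{\lambda e^{-s_x}}(N_x^-)\prod_{x\ {\rm root}}(N_x^++\lambda e^{-s_x}).\end{aligned}\tag{9}$$

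Now consider the minimization. Order the costs of the sources and sinks at $x$ as $c_1^\pm<c_2^\pm<\cdots$, and put $c_0^\pm=-\infty$. A flow $n$ using the cheapest $N_x^\pm$ points is optimal if and only if some $s\in\mathbb R^\Lambda$ satisfies

$$w:=n-X-\beta\nabla s\in[-\tfrac12,\tfrac12]^E,\qquad c^\pm_{N_x^\pm}\le\pm s_x\le c^\pm_{N_x^\pm+1}.\tag{10}$$

Sufficiency follows by adding the convexity inequalities for all edges and sites. For necessity, adjoin a vertex with $s=0$. Then (10) is a system of difference constraints, which is solvable unless its graph has a negative cycle [22]. Sending one unit around such a cycle would lower the cost.

The solutions of (10) form a compact set closed under pointwise minima, so there is a least one. Three kinds of equality prevent $s_x$ from decreasing:

$$w_e=\pm\tfrac12\ \text{ with }x=e^\pm,\qquad s_x=c^+_{N_x^+},\qquad -s_x=c^-_{N_x^-+1}.$$

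A solution is least exactly when every site is joined, by a chain of equalities of the first kind, to one of the other two kinds. Otherwise $s$ could be lowered on all sites without such a chain. Two different simple chains from one site would impose a nontrivial affine relation on $X$ and the costs. Almost surely, therefore, the chains form a unique rooted forest $f$.

It remains to compute the probability of $(f,N^\pm)$. The site conditions in (10) give the Poisson factors in (9). At a root, the two possible equalities have densities in $s_x$ equal to these factors times $N_x^+$ and $\lambda e^{-s_x}$, respectively. For the edges we use

$$\mathbb E\sum_{n:\nabla^Tn=-q'}\Psi(n-X)=\int_{\mathbb R^E}\Psi(Y)\,\mathcal G(\nabla^TY+q')\,dY\qquad(\Psi\ge0),$$

with $q'=k+q$. This holds because, for any spanning tree $T$, the variables $(\nabla^TY)_{x\ne0}$ and $(Y_e)_{e\notin T}$ are unimodular coordinates in which $\mathbb L=\mathbb Z^{E\setminus T}$. At fixed values of $s$ on the roots, the substitution $Y=\beta\nabla s+w$ with $w\in C_f$ has Jacobian $\beta^{|f|}$. This reproduces (9) term by term. ∎

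## 4. Nonzero Modes in the Chiral Limit

Splitting $n-X$ into its two orthogonal parts gives

$$\beta W(q)=\tfrac12\big(q+\xi,G(q+\xi)\big)+D(q),\qquad D(q)=\min_{\nabla^Tn=-q}\tfrac12|Pn-\eta|^2.\tag{11}$$

Shifting $q$ by a neutral integer vector $q_0$ amounts to translating $\eta$. Since $\eta$ is uniform,

$$\big(D(q_0+q)\big)_q\ \text{ has the same law as }\ \big(D(q)\big)_q.\tag{12}$$

Let $n^0\in\mathbb L$ be closest to $\eta$, and put $r=n^0-\eta$. The excess energy

$$\mathcal E(q)=\tfrac12(q,Gq)+D(q)-D(0)$$

is the minimum of $\sum_e(r_ej_e+j_e^2/2)$ over integer flows with $\nabla^Tj=-q$.

Give an edge the length $\frac12+r_e$ when traversed forwards and $\frac12-r_e$ when traversed backwards. No cycle has negative length. Let $d(x,y)$ be the least length of a path from $x$ to $y$; shortest paths are almost surely unique. Put

$$a(x)=d(x,0)-\frac1V\sum_{x'}d(x',0),\qquad b(y)=d(0,y)-\frac1V\sum_{y'}d(0,y').$$

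By the triangle inequality $w=r+\nabla a$ lies in $[-\frac12,\frac12]^E$. Since $j_e^2\ge|j_e|$, we obtain

$$\mathcal E(q)\ge(a,q).\tag{13}$$

The same argument with root $y$, together with the flow along a shortest path, shows that $\mathcal E(1_x-1_y)=d(x,y)$.

The shortest paths to $0$ form a spanning tree $T$, and $w\in C_T$. Conversely, almost every $w\in C_T$ arises in this way from $\eta=-Pw$. The sets $-PC_T$ therefore tile $\mathbb J$ [15]. They have equal volumes, because the projections of the edges outside $T$ are dual to the basis of $\mathbb L$ formed by the fundamental cycles. Hence *$T$ is a uniform spanning tree and, given $T$, $w$ is uniform on $C_T$.* This leads to two lemmas, proved in Appendices A and B.

**Lemma 4.** *For each real $t$, $\mathbb Ee^{ta(x)}$ is bounded uniformly in $x$ and $L$. There is a constant $A=A(\beta)\in[1,\infty)$ with the following property. Let $\Omega_x\ge0$ be independent of $\eta$, with $\mathbb E\Omega_x\le C$ and $\mathbb E\Omega_x\Omega_y\le C(L/\langle x-y\rangle)^{4\delta}$, where $\delta<1$. Then*

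$$\frac1V\sum_x\Omega_x\big(e^{-a(x)/\beta}-A\big)\to0\quad\text{in }L^1.$$

*The same statements hold for $b$, with the same $A$.*

**Lemma 5.** *If $x,x',y,y'$ have mutual distances at least $\ell\ge1$, then*

$$\mathcal D=d(x,y)+d(x',y')-d(x,y')-d(x',y)\quad\text{satisfies}\quad\mathbb E|\mathcal D|\le C/\ell.$$

Together they imply that distant charges decouple.

**Proposition 6.** *Fix $j$ and $\epsilon>0$. Uniformly over points $0,x_1,\dots,x_j,y_1,\dots,y_j$ with mutual distances at least $\epsilon L$,*

$$\mathcal E\Big(\sum_i(1_{x_i}-1_{y_i})\Big)-\sum_i\big[a(x_i)+b(y_i)+G(0)\big]\to0\quad\text{in }L^1.$$

*Proof.* By (12), the law of the second difference

$$\mathcal E(q+q_1+q_2)-\mathcal E(q+q_1)-\mathcal E(q+q_2)+\mathcal E(q)$$

does not depend on $q$. For $q_1=1_x-1_{x'}$, $q_2=1_{y'}-1_y$ and $q=1_{x'}-1_{y'}$ it equals $\mathcal D$. By telescoping, the energy in the proposition differs from $\sum_id(x_i,y_i)$ by $j(j-1)/2$ second differences. Each tends to zero by Lemma 5.

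All moments of $d$ are bounded, by translation invariance and $d(x,0)=a(x)-a(0)$. We may therefore average Lemma 5 over $x'$ and $y'$. Denote an averaged argument by a dot and the double average by $\bar d$. Then

$$d(x,y)=d(x,\cdot)+d(\cdot,y)-\bar d+o(1)\quad\text{in }L^1.$$

Applying this also to $(x,0)$ and $(0,y)$ gives $d(x,y)=a(x)+b(y)+\bar d+o(1)$.

By (12), $\mathbb E\bar d=G(0)$. Moreover ${\rm Cov}(D(q),D(q'))$ depends only on $q-q'$. Let $C_i$ be its average when $q-q'$ is a sum of $i$ dipoles with independent uniform endpoints. Then ${\rm Var}\,\bar d=C_0-2C_1+C_2$. The average of ${\rm Var}\,\mathcal D$ over its four arguments is $4(C_0-2C_1+C_2)$. This tends to zero by Lemma 5 and the moment bounds. ∎

## 5. The Singlet Field

Fix distinct nonzero points $v_1,\dots,v_\nu$ of the unit torus and let $q_0=\sum_i1_{\lfloor Lv_i\rfloor}$. Put $\kappa(t)=\log\sum_kp(k)e^{tk}$, with $\kappa=0$ if $\chi=0$. Define

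$$\phi=\frac{G(k-q_0+\xi)}\beta,\qquad\mathcal N_L=\exp\Big[\frac{\sigma^2G(0)}{2\beta^2}+\sum_x\kappa\Big(\frac{G(x)}\beta\Big)\Big],\qquad\Omega_x^\pm=\frac{e^{\pm\phi(x)}}{\mathcal N_L}.$$

**Lemma 7.** *We have $\mathcal N_L\asymp L^{2\delta}$ and, for any fixed number of factors,*

$$\mathbb E\prod_i\Omega_{x_i}^{\epsilon_i}\asymp\prod_{i<j}\Big(\frac L{\langle x_i-x_j\rangle}\Big)^{4\delta\epsilon_i\epsilon_j},\qquad\epsilon_i=\pm1.\tag{14}$$

*For $\delta<1$ the limits (5) exist in $L^2$ and are almost surely positive, and the pair $V^{-1}\sum_x\Omega_x^\pm$ converges jointly in law to $M_\pm$.*

*Proof.* Uniformly over neutral $t\in\mathbb R^\Lambda$ with $\sum|t_x|^3\le C$,

$$\mathbb Ee^{(k,t)}=(1+o(1))\exp\sum_x\kappa(t_x).$$

For $\chi=0$ the left side is $(V^{-1}\sum e^{t_x})^\nu\to1$. For $\chi>0$ the prefactor is the ratio of the probabilities of $\sum k_x=\nu$ under the tilted and the original product measure. The tilted sum has mean $O(1)$ and variance $\chi V+o(V)$. Its terms have bounded third moments and give mass bounded below to both $0$ and $1$. By the local central limit theorem both probabilities are asymptotic to $(2\pi\chi V)^{-1/2}$.

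Take $t=\sum_i\epsilon_iG_{x_i}/\beta$. We have $\kappa(t)=\chi t^2/2+O(t^4)$ and $\sum G^4\le C$, while $\xi$ and $q_0$ contribute bounded terms to the exponent. The estimate of $G*G$ now gives (14) and the size of $\mathcal N_L$.

For bounded arguments,

$$\kappa(t+t')-\kappa(t)-\kappa(t')=\chi tt'+O\big(|tt'|(t^2+t'^2)\big).$$

With $t=G_x/\beta$ and $t'=G_y/\beta$ the errors sum to $O(\langle x-y\rangle^{-2})$. Comparison of Fourier coefficients shows that $\chi\beta^{-2}(G*G)(\lfloor Lv\rfloor)\to\mathcal C(v)$ in $L^2$. The remaining contributions of $\xi$ and $q_0$ vanish at separated points. Hence, for equal signs, $\mathbb E\,\Omega^\pm_{\lfloor Lv\rfloor}\Omega^\pm_{\lfloor Lv'\rfloor}\to e^{\mathcal C(v-v')}$ in measure. By (14) it is dominated by $C|v-v'|^{-4\delta}$, which is integrable for $\delta<1$.

Let $\phi_J$ and $\mathcal C_J$ be the projections on $|n|_\infty\le J$, and put $\Omega^{\pm,J}=e^{\pm\phi_J-\mathcal C_J(0)/2}$. The projected Green function is $O(L^{-2})$. The same computation then shows that the Fourier coefficients of $\phi_J$ converge in law to those of $\Xi_J$. It also shows that $\mathbb E\Omega^\pm\Omega^{\pm,J}$ and $\mathbb E\Omega^{\pm,J}\Omega^{\pm,J}$ both converge boundedly to $e^{\mathcal C_J(v-v')}$. Therefore

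$$\lim_{L\to\infty}\mathbb E\Big[\frac1V\sum_x(\Omega_x^\pm-\Omega_x^{\pm,J})\Big]^2=\int(e^{\mathcal C}-e^{\mathcal C_J}).$$

The Fourier coefficients of $\mathcal C$ are nonnegative, and $\mathcal C_J\to\mathcal C$ in every $L^p$ with $p<\infty$. So $\int\mathcal C_J^j$ increases to $\int\mathcal C^j$ for each $j$, and the right side tends to zero. This also bounds the martingales in (5) in $L^2$, and the convergence in law follows.

The chaos mass of any cube has positive mean, and its vanishing is a tail event of the Fourier coefficients. The two chaos measures thus have full support almost surely. ∎

## 6. The Microscopic Limit

We prove Theorem 1 with

$$\Sigma_L=\Sigma_0A\,\mathcal N_Le^{-G(0)/2\beta}=\Sigma_0A\exp\Big[\frac{\alpha G(0)}{3F^2}+\sum_x\kappa\Big(\frac{2G(x)}{F^2}\Big)\Big].\tag{15}$$

If $\kappa$ is replaced by its quadratic part, the exponent becomes $[\alpha G(0)+m_0^2(G*G)(0)]/3F^2$. This is the one-loop correction of [3, 9].

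**Reduction.** Condition on $k$ and $\xi$. By (12) we may replace $D(k+q)$ by $D(q_0+q)$ without changing the law of $N$. By (11), $W(k+q)$ then becomes $\mathcal E(q_0+q)/\beta+(q,\phi)$ plus a constant. Absorbing $\phi$ in the costs, we may take

$$H(S)=\mathcal E(q_0+q_S)/\beta+\sum_Sc.$$

Given $\phi$, the sources at $x$ now have intensity $\lambda\mathcal N_L\Omega_x^-e^cdc$ and the sinks have intensity $\lambda\mathcal N_L\Omega_x^+e^cdc$. Here $\lambda\mathcal N_L=\mu e^{G(0)/2\beta}/2AV$. The variable $\eta$ is independent of $\phi$ and of the points.

For a point at $x$ define two modified costs:

$$\begin{aligned}\text{source:}&\quad\tilde c=c+\big(a(x)+\tfrac12G(0)\big)/\beta,&\hat c&=c+a(x)/\beta,\\\text{sink:}&\quad\tilde c=c+\big(b(x)+\tfrac12G(0)\big)/\beta,&\hat c&=c-a(x)/\beta.\end{aligned}$$

We compare $H$ with

$$\tilde H(S)=\sum_S\tilde c+\big[(a,q_0)+\tfrac\nu2G(0)\big]/\beta .$$

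**The decoupled problem.** Given $\phi$ and $\eta$, the costs $\tilde c$ of all sources and of all sinks form two independent Poisson processes. Their intensities are $\frac12\mu_1e^cdc$ and $\frac12\mu_2e^cdc$, where

$$\mu_1=\frac\mu{AV}\sum_x\Omega_x^-e^{-a(x)/\beta},\qquad\mu_2=\frac\mu{AV}\sum_x\Omega_x^+e^{-b(x)/\beta}.$$

By Lemmas 4 and 7, $(\mu_1,\mu_2)\to(\mu M_-,\mu M_+)$ in law.

Opposite shifts of the source and sink costs change $\tilde H$ by a constant on admissible sets. The law of the size of its minimizer $\tilde S$ thus depends only on $\mu'=\sqrt{\mu_1\mu_2}$. Proposition 3 for a single site gives

$$\mathbb Ez^{|\tilde S|}=\mathbb E\hat Z_\nu(z\mu'|\mu')\to\mathbb E\hat Z_\nu(zR\mu|R\mu),\qquad|z|\le1.\tag{16}$$

The limiting intensities are positive and finite. Hence the costs $\tilde c$ in $\tilde S$ and the value $\tilde H(\tilde S)$ are tight. So is the inverse of the gap between the two lowest values of $\tilde H$.

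**Agreement of the minimizers.** Let $\mathcal P_t$ be the set of points with $\min(\tilde c,\hat c)\le t$. Given $\phi$ and $\eta$, it is a Poisson process whose mean number of points at $x$ is at most

$$C_tV^{-1}(\Omega_x^++\Omega_x^-)\,e^{(|a(x)|+|b(x)|)/\beta}.$$

By (14) and Lemma 4, $\mathbb E|\mathcal P_t|$ is bounded. As $L\to\infty$, the expected number of pairs closer than $\epsilon L$ is $O(\epsilon^{4-4\delta})$. The expected number of points within $\epsilon L$ of $0$ or of the support of $q_0$ is $O(\epsilon^4)$.

For separated points the moments (14) are bounded. By the Cauchy–Schwarz inequality and Proposition 6, the expected number of separated admissible subsets of a given size with $|H-\tilde H|>\epsilon'$ tends to zero, for every $\epsilon'>0$. Letting $\epsilon\to0$ we conclude that, for each $t$,

$$\max_{S\subset\mathcal P_t\ {\rm admissible}}|H(S)-\tilde H(S)|\to0\quad\text{in probability}.\tag{17}$$

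In particular $H(\tilde S)$ is tight. By (13),

$$H(\tilde S)\ge H(S_*)\ge(a,q_0)/\beta+\sum_{S_*}\hat c.$$

The sum of all negative costs $\hat c$ has bounded expectation, so the costs $\hat c$ in $S_*$ are bounded above in probability. For large $t$, both $S_*$ and $\tilde S$ therefore lie in $\mathcal P_t$ with probability close to one. Now (17) and the gap imply $\mathbb P(S_*=\tilde S)\to1$. With (16) this proves the first limit in (6).

**The condensate.** The second limit follows once $N$ is shown to be uniformly integrable. Decompose the flow that realizes $\mathcal E(q_0+q_{S_*})$ into paths and cycles following its direction on every edge [22]. This pairs each source of $S_*$ with a different sink.

Consider such a pair, at $x$ and $y$, with costs $c$ and $c'$. Removing the pair and its path lowers the total cost by at least $c+c'+d(x,y)/\beta$, so this quantity is nonpositive. As $d(x,y)\ge a(x)-a(y)$, we get $\hat c+\hat c'\le0$. Therefore

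$$N\le\nu+2\,\#\{\text{points with }\hat c\le0\}.$$

This count is conditionally Poisson. Its conditional mean is bounded in $L^2$ by (14) and Lemma 4. Hence $\mathbb EN^2\le C$.

**Deviation from chRMT.** Let $\delta>0$, and suppose that the limit equals $R_0\hat\Sigma_\nu(R_0\mu)$. Uniqueness of the Stieltjes transform gives $\mathbb E[R\rho_\nu(Ru)]=R_0\rho_\nu(R_0u)$. Since $\rho_\nu$ is bounded and tends to $1/\pi$, we have $\mathbb ER=R_0$. Near zero $\rho_\nu(u)$ is asymptotic to a multiple of $u^{2\nu+1}$, so Fatou's lemma gives $\mathbb ER^{2\nu+2}\le R_0^{2\nu+2}$. By Jensen's inequality $R$ is constant.

Now condition on all Fourier coefficients of $\Xi$ except the coefficient $t$ of $\cos2\pi v^1$. Then $R^2$ is the integral of $\exp[t(\cos2\pi v^1-\cos2\pi v'^1)]$ against a fixed measure of full support in $(v,v')$. This is strictly convex in the Gaussian variable $t$, so $R$ is not constant. The contradiction completes the proof of Theorem 1. ∎

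## 7. Chiral Condensate in the Diffusive Domain

To prove Theorem 2 we return to the functional $H$ of section 3, with $\nu=0$. Put

$$\Gamma(\lambda)=\mathbb E[H(\emptyset)-H(S_*)]\ge0.$$

Multiplying $\lambda$ by $e^t$ lowers every cost by $t$. Hence, for $t>0$,

$$\frac{\Gamma(\lambda)-\Gamma(e^{-t}\lambda)}t\le\mathbb EN\le\Gamma(e\lambda).$$

By Proposition 3, and on taking $t$ large, it suffices to bound $\Gamma/V$ above and below by multiples of $\lambda^{1/(1+\delta)}$. Divide $\Lambda$ into boxes $B$ with sides between $\ell$ and $2\ell$. We let $L\to\infty$ at fixed $\ell$ and $\lambda$. The constants $C$ do not depend on either of these.

**Upper bound.** Let $Q_B$ be the total charge $k$ in $B$. Place $|Q_B|$ unit charges with the sign of $Q_B$ at independent uniform sites of $B$, and call the resulting configuration $k''$. Then $k'=k-k''$ is neutral in each box. By (11)–(13),

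$$W(k'+q)\ge W(k')+(q,s'),\qquad s'=\big[G(k'+\xi)+a'\big]/\beta,$$

where $a'$ has the law of $a$ and is independent of $k,k',\xi$. Insert $q=k''+q_S$ and minimize over each Poisson point separately. Using (12) and $\mathbb Ek''=0$ we obtain

$$\Gamma\le\frac1{2\beta}\mathbb E(k'',Gk'')+2\lambda\sum_x\mathbb E\cosh s'(x).\tag{18}$$

By exchangeability, $\mathbb Ek_xk_y=-\mathbb Ek_0^2/(V-1)$ for $x\ne y$. One box therefore contributes at most $C\,\mathbb E(|Q_B|+Q_B^2/\ell^2)\le C\ell^2$ to the first term. All pairs of different boxes together contribute $O(L^2)$.

For the second term let $t=\pm G_x/\beta$, and let $\bar t_B$ be its mean on $B$. Averaging over the positions of $k''$ gives

$$\mathbb E\big[e^{(k',t)}\,\big|\,k\big]\le\exp\sum_B\Big[\sum_{y\in B}k_y(t_y-\bar t_B)+\epsilon_B|Q_B|\Big],$$

where $\epsilon_B$ is a constant times the variance of $t$ on $B$.

On a box at distance $\ell'\ge\ell$ from $x$, (8) gives $|t-\bar t_B|\le C(\ell/\ell'^3+L^{-2})$. So $\sum|B|\epsilon_B\le C$ over these boxes, and there we use $|Q_B|\le\sum_B|k_y|$. The remaining boxes are bounded in number and satisfy $|\bar t_B|+\epsilon_B\le C\ell^{-2}$. There we use $e^{\epsilon_B|Q_B|}\le2\cosh\epsilon_BQ_B$.

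We are left with a bounded number of products over sites. Under the unconditioned measure each has expectation at most

$$C\exp\Big[\frac\chi{2\beta^2}\sum_{|y|\le C\ell}\big(|G(y)|+C\ell^{-2}\big)^2\Big]\le C\ell^{2\delta}.$$

Conditioning on $\sum k_y=0$ costs a bounded factor when $\chi>0$. Indeed, each tilted site variable gives mass bounded below to $0$ and $1$, so the tilted sum vanishes with probability at most $CV^{-1/2}$. The variables $G\xi$ and $a'$ have bounded exponential moments. Thus (18) becomes

$$\limsup_{L\to\infty}\Gamma/V\le C(\ell^{-2}+\lambda\ell^{2\delta}).$$

The choice $\ell\asymp\lambda^{-1/(2+2\delta)}$ gives the upper bound.

**Lower bound.** For $x$ in the central half of $B$ put $\phi_B(x)=\beta^{-1}\sum_{y\in B}G(x-y)k_y$. As $L\to\infty$ the charges in $B$ become independent. The computation leading to (14) then applies to $\ell^{-2\delta}e^{\pm\phi_B}$, with $L$ replaced by $\ell$.

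Fix a constant $t\ge1+G(0)/2\beta$. Call a source in the central half eligible if $c+\phi_B\le-t$, and a sink if $c-\phi_B\le-t$. Let $n_\pm$ be their numbers, and suppose that $\bar n=\lambda\ell^{4+2\delta}\ge1$. The moment estimates give

$$\mathbb En_+n_-\ge\bar n^2/C,\qquad\mathbb En_+n_-(n_++n_-)\le C\bar n^3.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\min(n_+,n_-)\ge\frac{(\mathbb En_+n_-)^2}{\mathbb En_+n_-(n_++n_-)}\ge\bar n/C.$$

Let $S_B$ consist of $\min(n_+,n_-)$ eligible points of each kind, chosen uniformly, and let $S=\bigcup S_B$. This choice does not involve $\eta$ or $\xi$. By (11) and (12),

$$-\Gamma\le\mathbb E\Big[\frac{(q_S,Gq_S)}{2\beta}+\frac{(q_S,Gk)}\beta+\sum_Sc\Big].$$

Without conditioning, the terms coupling different boxes would vanish by independence and sign symmetry. Conditioning multiplies the law of $k$ on two boxes of total charge $Q$ by a bounded constant times $1+O(Q^2/V)$. This follows from the Fourier integral for the symmetric sum of the other charges. The terms coupling different boxes therefore add up to $O_{\ell,\lambda}(L^2)=o(V)$.

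Within one box, the costs, the potential $\phi_B$ and the self-energies add up to at most $-|S_B|$. By (14), the interaction of distinct eligible points has expectation at most

$$C\bar n^2\ell^{-8}\sum_{x,y\in B}\Big(\frac\ell{\langle x-y\rangle}\Big)^{4\delta}\langle x-y\rangle^{-2}\le C\bar n^2\ell^{-2}.$$

Here we used $\delta<1/2$. Each box thus contributes at least $\bar n/C-C\bar n^2\ell^{-2}$ to $\Gamma$.

Choose $\ell=\lfloor(\epsilon/\lambda)^{1/(2+2\delta)}\rfloor$ with a small fixed $\epsilon$. For small $\lambda$ we have $\bar n\sim\epsilon\ell^2\ge1$, and $\liminf\Gamma/V\ge\ell^{-2}/C$. This proves Theorem 2. ∎

## 8. Conclusions

For the vortex-free action (3) and $\delta<1$ we have obtained the microscopic limit of the quenched condensate with all momentum modes included. The derivative interactions only renormalize the condensate. At $m_0=0$ the zero mode calculation of [3] is therefore exact at every coupling.

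A nonzero topological susceptibility has two effects. The logarithm of [9] exponentiates to $L^{2\delta}$, and the long wavelength modes of the topological charge leave the scale of the spectrum random. The second effect changes the microscopic density to (7). For $\delta<1/2$ the same modes produce Sharpe's power law in the diffusive domain.

We have not treated sea quarks, actions with vortices, or $\delta\ge1$. The results concern the effective theory and do not address its derivation from QCD.

## Appendix A. Proof of Lemma 4

The reflection $\eta\to-\eta$ interchanges $a$ and $b$, so we consider only $a$. For a function $g$ with mean $\bar g$, put $\Theta(g)=(w,\nabla g)+g(0)-\bar g$. A tree edge from $x$ to its parent $y$ contributes $J_{xy}=\frac12[g(x)-g(y)]$ to $(w,\nabla g)$. Counting degrees, we find

$$\Theta(g)=\sum_{e\notin T}w_e\nabla g_e-\frac12\sum_xg(x)\Big(\deg_Tx-2+\frac2V\Big).$$

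So $\Theta(g)$ is centered, and its law is invariant under translations of $g$. Since $\nabla^Tw=\Delta a$, we have $a(x)=\Theta(G_x)-G(x)$. We claim that

$$\log\mathbb Ee^{\Theta(g)}\le Ce^{2\|g\|_\infty}|\nabla g|^2.\tag{19}$$

Given $T$, the uniform variables contribute at most $|\nabla g|^2/8$. Tilt the law of $T$ by $t\in[0,1]$ times the degree term. This gives a weighted spanning tree whose conductances satisfy $|\log c_{xy}|\le\|g\|_\infty$. It suffices to bound the variance of $\sum_{x\to y\in T}J_{xy}$ under these measures.

By the directed matrix-tree theorem [21], its generating function is proportional to

$$\det\sum_{x\to y}c_{xy}e^{t'J_{xy}}1_x(1_x-1_y)^T,$$

with row and column $0$ deleted. Let $\Delta_c$ be this matrix at $t'=0$, and let $\Delta_c'$ be its derivative there. The variance is

$$\sum_{x\to y} J_{xy}^2\,\mathbb P(x\to y\in T)-{\rm tr}\,\mathsf Q^2,\qquad\mathsf Q=\Delta_c^{-1/2}\Delta_c'\Delta_c^{-1/2}.$$

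The matrix with columns $\sqrt{c_{xy}}\,\Delta_c^{-1/2}(1_x-1_y)$ has norm $\sqrt2$. Hence

$$|{\rm tr}\,\mathsf Q^2|\le\|\mathsf Q\|_{HS}^2\le2\sum_{x\to y}J_{xy}^2c_{xy}\Delta_c^{-1}(x,x).$$

The last factor is an effective resistance, at most $2e^{\|g\|_\infty}[G(0)-G(x)]$. This proves (19). Since $G$ and $|\nabla G|^2=G(0)$ are bounded, so are the exponential moments of $a$. Scaling $g$ in (19) also gives ${\rm Var}\,\Theta(g)\le C|\nabla g|^2$.

The function $g^\epsilon=(G_\infty-\epsilon)_+$ has finite support. As $L\to\infty$,

$$|\nabla(G-g^\epsilon)|^2=G(0)-2g^\epsilon(0)+2\bar g^\epsilon+|\nabla g^\epsilon|^2\to|\nabla\min(G_\infty,\epsilon)|^2_{\mathbb Z^4},$$

and this tends to zero with $\epsilon$. Put $g_x^\epsilon=g^\epsilon(\cdot-x)$. By (19) and the variance bound, $e^{-\Theta(g_x^\epsilon)/\beta}$ approximates $e^{-\Theta(G_x)/\beta}$ in $L^1$, uniformly in $x$.

The approximant is a bounded function of the tree and the uniform variables near $x$. The transfer current theorem [23] states that the edges of $T$ form a determinantal process with kernel $\nabla G\nabla^T$. By (8) this kernel converges pointwise and is $O(\langle x-y\rangle^{-2})$. Hence the mean of the approximant converges, and its covariances are $O_\epsilon(\langle x-y\rangle^{-2})$.

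It follows that $A=\lim_L\mathbb Ee^{-\Theta(G)/\beta}$ exists, and $A\ge1$ by Jensen's inequality. The $\Omega$-weighted average of the centered approximants has second moment at most

$$C_\epsilon V^{-2}\sum_{x,y}\big(L/\langle x-y\rangle\big)^{4\delta}\langle x-y\rangle^{-2}\to0.$$

The approximation errors are controlled by $\mathbb E\Omega_x\le C$, and the term $G(x)$ by $V^{-1}\sum|G|\to0$. ∎

## Appendix B. Proof of Lemma 5

Let $\tau$ be the number of spanning trees. We normalize volume in $\ker\nabla^T$ so that $\mathbb J$ has volume one. Each $PC_T$ then has volume $1/\tau$.

Put $\vartheta=d(\cdot,y)-d(\cdot,y')$, so that $\mathcal D=\vartheta(x)-\vartheta(x')$. The function $\vartheta$ is nonincreasing along shortest paths to $y$ and nondecreasing along shortest paths to $y'$. Take $t\in(\vartheta(y),\vartheta(y'))$ that is not a value of $\vartheta$. Join the sites with $\vartheta<t$ to $y$, and the others to $y'$, by shortest paths. This gives a spanning forest $f_t$ with two components, rooted at $y$ and $y'$, and

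$$|\mathcal D|=\int dt\;1\{f_t\text{ separates }x\text{ from }x'\}.$$

Let $h=\min\big(d(\cdot,y),\,d(\cdot,y')+t\big)$. Then $w=r+\nabla h$ lies in $C_{f_t}$. We recover $\eta=-Pw$ and $t=(\gamma,w-Pw)$ from it, where $\gamma$ is any path from $y$ to $y'$.

Given a forest $f$, add an edge $e$ to form a tree and take $\gamma$ in this tree. On $C_f$ we then have $(\gamma,w)=\pm w_e+{\rm const}$. At fixed $w_e$ the image under $P$ has volume $1/\tau$. The set of $(\eta,t)$ with $f_t=f$ therefore has measure at most $1/\tau$. Consequently

$$\mathbb E|\mathcal D|\le\big[\tau(xy|x'y')+\tau(xy'|x'y)\big]/\tau,\tag{20}$$

where $\tau(xy|x'y')$ counts two-component forests with $x,y$ in one component and $x',y'$ in the other.

Let $G^\gamma$ be the Green function with Dirichlet condition on a simple path $\gamma$ from $x$ to $y$. Contract $\gamma$ and apply the all-minors matrix-tree theorem [21]. It expresses $G^\gamma(x',y')$ as the number of these forests that contain $\gamma$, divided by the number of spanning trees that contain $\gamma$. Summing over $\gamma$ gives

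$$\tau(xy|x'y')/\tau\le\max_\gamma G^\gamma(x',y').$$

If $y'\notin\gamma$, then $G^\gamma(\cdot,y')=c_0+G_{y'}-G\varpi$, with a constant $c_0$ and a probability measure $\varpi$ on $\gamma$. Choose one site of $\gamma$ at each graph distance $1,\dots,\lfloor\ell\rfloor$ from $x$, and let $\varpi'$ be uniform on these sites. By (8), $\|G\varpi'\|_\infty\le C/\ell$.

Integrating against $\varpi'$ gives $c_0=(\varpi,G\varpi')-G\varpi'(y')\le C/\ell$. Since $G\ge-CL^{-2}$,

$$G^\gamma(x',y')\le C/\ell+G(x'-y')+CL^{-2}\le C/\ell.$$

The second term of (20) is bounded in the same way. ∎
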